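# Learned Padding: Finding Long Documents from Short Random Excerpts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We index $n$ arbitrary distributions (documents) over $D$ words. A query is an i.i.d. sample from an unknown distribution, and the goal is to find a document close to that distribution. With $D/s$ samples, a known lower bound for hashing-type indexes of polynomial size allows only query time $n^{1-O(1/\log s)}$. We show that this length penalty disappears when queries arrive in batches. For fixed $\gamma,\varepsilon>0$, each query needs only $O(D^\gamma\log n)$ samples and $n^{1-\Omega(1)}$ amortized time. This holds for batches of $n^b$ queries if $D\le n^{b/10}$ and $0<b\le1$, and for polynomially large batches if $D\le n^{1-\Omega(1)}$. We return a document within total variation distance $3\,\mathrm{OPT}+\varepsilon$ and a distribution within $2\,\mathrm{OPT}+\varepsilon$. For single queries, fixed $\varepsilon$ and $D=n^{o(1)}$, we attain the $1/\log s$ saving of the lower bound for all distributions, using $O(D/s+\log D\log n)$ samples. It was known only for distributions uniform on half of the domain. The main idea is to pad the query with learned content instead of dummy words.

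## 1. What Is Being Solved?

Asymmetric minwise hashing [SL15] stops long documents from being ranked unfairly. It does not stop them from being expensive to find: its query exponent tends to 1 as documents grow relative to queries. We remove this cost for batches of randomly sampled queries.

**The problem.** The documents $x_1,\dots,x_n$ are distributions on a vocabulary $\Omega$ of size $D\ge2$. A query gives i.i.d. samples from an arbitrary unknown distribution $q$. Write $\mathrm{TV}$ for total variation distance. Let $x_*$ be a document nearest to $q$, and let $\mathrm{OPT}=\mathrm{TV}(q,x_*)$. To *answer* the query is to output, with probability at least $0.99$, a distribution $z$ and an index $j$ with

$$\mathrm{TV}(q,z)\le2\,\mathrm{OPT}+\varepsilon,\qquad \mathrm{TV}(q,x_j)\le3\,\mathrm{OPT}+\varepsilon .$$

We count real arithmetic, rounding and uniform random numbers at unit cost. Query distributions do not depend on the coins of the index. The notation $\tilde O$ hides factors polynomial in $\log n$ and $1/\varepsilon$.

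**Theorem 1 (batches).** *Fix $\gamma\in(0,1]$ and $\varepsilon\in(0,1/2]$. Assume one of the following.*

*(a) For a fixed $b\in(0,1]$, we have $D\le n^{b/10}$, and a batch has at least $n^b$ queries.*

*(b) For a fixed $\zeta\in(0,1)$, we have $D\le n^{1-\zeta}$, and a batch has at least $n^C$ queries, for a suitable constant $C=C(\gamma,\zeta)$.*

*Then there is a constant $\eta>0$, independent of $D$, such that for large $n$ each query can be answered from $O(D^\gamma\log n)$ samples in amortized time $O(n^{1-\eta})$. Preprocessing takes time $\tilde O(n^{1+b/8})$ in (a) and $\tilde O(n^{2-\zeta/2})$ in (b). In (a) one can take $\eta=\Omega(b\min\{\gamma,\varepsilon^2/\log(1/\varepsilon)\})$, and $\eta=b\gamma/100$ if only $z$ is wanted.*

**Theorem 2 (single queries).** *Let $D\le n$, $s\ge1$ and $\varepsilon,\delta\in(0,1/2]$. With preprocessing time and space $\tilde O(Dn^{1+\delta})$, a single query can be answered from $O(D/s+\varepsilon^{-4}\log D\log n)$ samples in time*

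$$\tilde O\Big(Dn^\delta+n^{1-\Omega(\delta\varepsilon^2/\log(s/\varepsilon))}\Big).$$

**Outline.** Section 2 gives the motivation and earlier work. Section 3 introduces learned padding. Sections 4 and 5 prove Theorems 2 and 1. Section 6 replaces vocabulary size by document length and derives a subquadratic containment join for random excerpts. Section 7 compares the bounds.

## 2. Motivation

### 2.1 What dummy padding leaves unfixed

View a set of words as the uniform distribution on that set. Suppose each document is a random set of $M=D/2$ words, and the query consists of $m\ll M$ words from one of them. Its overlap is $m$ with the source and about $m/2$ with any other document.

After the padding of [SL15], overlap $a$ gives collision probability $a/(2M-a)$. The resulting exponent is

$$\rho\approx\frac{\log(2M/m)}{\log(4M/m)}=1-\frac1{\log_2(4M/m)} .$$

The excerpt identifies its source once $m\gg\log n$. Yet for $m=\sqrt M$, the exponent tends to that of a linear scan.

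### 2.2 Hashing is not sufficient

Chosen Path [CP17] and supermajorities [AK20] improve the exponents of [SL15], but the same logarithm remains.

For sampled queries, the problem is also called density estimation or hypothesis selection. Without an index, $O(\varepsilon^{-2}\log n)$ samples give the factor 3 [Yat85], and this factor is attainable in near-linear time [ABS24]. The factors 3 and 2 are optimal when the sample size must be independent of $D$ [BKM19].

Aamand et al. [AAC+23] gave the first index that is sublinear in both samples and time. It assumes that $q$ is one of the documents, and both savings are subpolynomial. They asked for the true trade-off.

The follow-up [AAC+24] proves a lower bound in the *list-of-points* model, which includes data-independent locality-sensitive hashing and filtering. For the example above, with $D/s$ samples, space $n^{1+\delta}$ and large $s$, the query time is at least $n^{1-O(\delta)/\log s}$. That paper gives a matching upper bound for distributions uniform on half of the domain.

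Theorem 2 extends that upper bound to all documents and all $q$. Theorem 1 saves a polynomial factor in both resources, which no list-of-points index can do.

### 2.3 Ingredients from earlier work

- Seeking a $z$ that is almost as close to every document as $q$ is comes from [BKM19, BBE+21].
- Fitting a distribution to tests by multiplicative updates follows [TTV09, HR10]. Reusing a sample by counting transcripts follows [DFH+15].
- Inner product search was used inside iterative methods in [XSS21].
- Powering inner products, summing them in groups and multiplying matrices is the method of Valiant [Val15] and Karppa, Kaski and Kohonen [KKK18].
- Lemma 5 combines minwise hashing [Bro97] with standard rejection sampling.

Valiant's method loses its dependence on length only when the multiplicative gap between inner products is polynomially large. Arbitrary documents have no such gap. The new point is that a sampled query can *create* one, at the price of $D^\gamma$ samples.

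## 3. The Fix: Learned Padding

We build a full-length distribution $z$ to stand in for the short query. In the proofs we assume $\varepsilon\le1/4$ and obtain additive error $15\varepsilon$. Rescaling $\varepsilon$ gives the theorems.

Let $\hat q$ be the empirical distribution of $m$ samples. A *test family* assigns to each distribution $z$ and each $j$ a function $T_{z,j}:\Omega\to[0,1]$ such that

$$\langle x_j-z,\,T_{z,j}\rangle\ \ge\ \mathrm{TV}(x_j,z)-4\varepsilon. \tag{1}$$

The assignment must not depend on $\hat q$. The *score* of document $j$ is

$$\Delta_j(z)=\langle\hat q-z,\,T_{z,j}\rangle .$$

Fix $0<\beta\le\varepsilon/2$, and start with $z$ uniform. An *update of size* $\lambda\in\{\beta,\varepsilon/2\}$ takes any $j$ with $|\Delta_j(z)|\ge\lambda$ and replaces $z$ by

$$z'(w)=z(w)\,\frac{1+yT_{z,j}(w)}{1+y\langle z,T_{z,j}\rangle},\qquad y=\frac\lambda2\,\mathrm{sign}\,\Delta_j(z).$$

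Call $z$ *finished* if $\Delta_j(z)\le\varepsilon$ for all $j$.

**Lemma 3.** *Let $R=4\beta^{-2}\ln D$.*

*(i) The sizes of any sequence of updates satisfy $\sum\lambda^2\le4\ln D$. In particular there are at most $R$ updates.*

*(ii) Suppose $m\ge\varepsilon^{-2}(R+5)\ln(4n)$. With probability at least $1-(4n)^{-4}$, every finished $z$ reachable by updates satisfies*

$$\mathrm{TV}(x_j,z)\le\mathrm{TV}(x_j,q)+6\varepsilon\quad\text{for all }j. \tag{2}$$

*Proof.* (i) The divergence $\mathrm{KL}(\hat q\,\|\,z)$ is nonnegative, and it starts at no more than $\ln D$. For $|v|\le1/2$ we have $v-v^2\le\ln(1+v)\le v$. So an update lowers the divergence by

$$\sum_w\hat q(w)\ln\big(1+yT_{z,j}(w)\big)-\ln\big(1+y\langle z,T_{z,j}\rangle\big)\ \ge\ y\Delta_j(z)-y^2\ \ge\ \lambda^2/4 .$$

(ii) A reachable $z$ is determined by a sequence of at most $R$ pairs $(j,y)$, and each pair has at most $4n$ values. Consider all such sequences, whether or not their updates are legal for $\hat q$. They define at most $(4n)^{R+1}$ tests $T_{z,j}$, none of which depends on $\hat q$.

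By Hoeffding's inequality, each of these tests has $\langle q-\hat q,T\rangle>\varepsilon$ with probability at most $e^{-2m\varepsilon^2}$. By a union bound, none does, with the stated probability. Then (1) gives, for a finished $z$,

$$\mathrm{TV}(x_j,z)\le\langle x_j-q,T_{z,j}\rangle+\langle q-\hat q,T_{z,j}\rangle+\Delta_j(z)+4\varepsilon\le\mathrm{TV}(x_j,q)+6\varepsilon.\qquad∎$$

Applied to $x_*$, inequality (2) gives $\mathrm{TV}(q,z)\le2\,\mathrm{OPT}+6\varepsilon$. Suppose we also find an index $j$ with

$$\mathrm{TV}(z,x_j)\le\min_k\mathrm{TV}(z,x_k)+2\varepsilon. \tag{3}$$

Then $\mathrm{TV}(q,x_j)\le3\,\mathrm{OPT}+14\varepsilon$. The search (3) compares objects of equal length, so it carries no length penalty.

It remains to find updates without scanning the documents. We will write scores as asymmetric inner products $\Delta_j(z)=\langle Q(z),P(x_j)\rangle$. Here $P(x_j)$ is a set of *cells*, identified with its indicator vector, and $\|Q(z)\|_1\le2$. Membership in $P(x_j)$ will be testable in constant time. Such inner products are cheap to estimate.

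**Lemma 4 (screening).** *Let $X_1,\dots,X_n$ be sets with constant-time membership tests, and let $\|u\|_1\le2$. After drawing $O(\alpha^{-2}\log n)$ cells from the distribution proportional to $|u|$, we can estimate any $\langle u,X_j\rangle$ in time $O(\alpha^{-2}\log n)$. With probability at least $1-n^{-4}$, all $n$ estimates have error at most $\alpha$.*

*Proof.* Average $\|u\|_1\,\mathrm{sign}(u_c)\,1[c\in X_j]$ over the drawn cells $c$. Each term is unbiased and lies in $[-2,2]$. Apply Hoeffding's inequality and a union bound. ∎

## 4. One Query at a Time

### 4.1 An asymmetric minwise hash for signed queries

In the next lemma, $K$ plays the role of the length ratio.

**Lemma 5.** *Let $X_1,\dots,X_n\subseteq U$ have size at most $N$ and constant-time membership tests, with $|U|\le2nN$. Let $K\ge1$, $0<\alpha\le1/4$ and $0<\delta\le1/2$. There is a randomized index with the following property. Given a vector $u$ with at most $N$ nonzero entries, $\|u\|_1\le2$ and $N\|u\|_2^2\le K$, it returns with probability at least $2/3$ an index $j$ such that*

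$$\langle u,X_j\rangle\ge\max_k\langle u,X_k\rangle-10\alpha .$$

*Up to factors polynomial in $\log n$ and $1/\alpha$, preprocessing takes time and space $Nn^{1+\delta}$, and a query takes time $Nn^\delta+n^{1-\Omega(\delta\alpha^2/\log(K/\alpha))}$.*

*Proof.* **The index.** A *probe* assigns independent uniform values $\pi(c)\in[0,1]$ to all cells. A set $X$ receives the bit 1 if $\min_{c\in X}\pi(c)\le\alpha/N$, and 0 otherwise. Put

$$p=\frac{\alpha^3}{2K},\qquad t=\Big\lfloor\frac{\delta\ln n}{\ln(1/p)}\Big\rfloor,\qquad \varphi=e^{-t\alpha^2/8}.$$

Build $\lceil3p^{-t}\rceil=O(n^\delta)$ independent tables. Each stores $t$ probes and buckets the sets by their $t$ bits. This is within the preprocessing bound.

Note that $\varphi=O(n^{-\Omega(\delta\alpha^2/\log(K/\alpha))})$. If $\varphi>1/10$, we can afford to screen all sets. So assume $\varphi\le1/10$.

**Truncation.** Obtain $v$ from $u$ by zeroing every entry of magnitude above $K/(\alpha N)$. Then

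$$\|u-v\|_1\le(\alpha N/K)\|u\|_2^2\le\alpha .$$

Let $\nu=\|v\|_1$. If $\nu\le\alpha$, every answer is correct. So assume $\nu>\alpha$.

**One probe.** Define $p_c$ by $p_c/(1-p_c)=\alpha^2|v_c|/K$. Then $p_c\le\alpha/N$ and $\sum_cp_c\le1/8$. The query *marks* cell $c$ if $\pi(c)\le p_c$. A probe is *clean* if exactly one cell is marked.

The probability that $c$ is the only marked cell is

$$\frac{\alpha^2|v_c|}{K}\prod_{c'}(1-p_{c'}).$$

Hence a probe is clean with probability at least $p$. Given that it is clean, its marked cell is $c$ with probability $|v_c|/\nu$.

Condition on $c$ being the only marked cell. If $c\in X$, the bit of $X$ is 1. If $c\notin X$, each $\pi(c')$ with $c'\in X$ is uniform on $(p_{c'},1]$, so the bit is 1 with probability at most $\alpha$. Therefore the variable

$$Y=\nu\,\mathrm{sign}(v_c)\cdot\mathrm{bit}(X)\in[-2,2]$$

has mean within $2\alpha$ of $\langle v,X\rangle$, given a clean probe. Its mean is thus within $3\alpha$ of $\langle u,X\rangle$.

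**The query.** Find the first table whose probes are all clean. One exists with probability at least $1-e^{-3}$. Its probes are distributed as independent probes conditioned on being clean.

Call the average of $Y$ over these probes the *rating* of $X$. It depends only on the bucket of $X$, and there are $2^t\le n^\delta$ buckets. Sort the buckets by rating, screen the $\lfloor10\varphi n\rfloor+1$ highest-rated sets to accuracy $\alpha$, and return the best. This takes the claimed time.

Let $\mu=\max_k\langle u,X_k\rangle$, and call $X$ *bad* if $\langle u,X\rangle<\mu-8\alpha$. Hoeffding's inequality gives two bounds:

- A fixed maximizer has rating above $\mu-4\alpha$ with probability at least $1-\varphi$.
- A bad set has such a rating with probability at most $\varphi$.

By Markov's inequality, at most $10\varphi n$ bad sets have such a rating, with probability at least $0.9$. If this holds and the maximizer is rated above $\mu-4\alpha$, some screened set is not bad. Screening loses at most $2\alpha$ more. The total failure probability is at most $e^{-3}+0.1+0.1+n^{-4}<1/3$. ∎

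To reduce the failure probability, we repeat independently and compare the returned sets exactly.

### 4.2 The transformations

Put $N=\lceil D/\varepsilon\rceil$ and $U=\Omega\times\{1,\dots,2N\}$. Write each document in unary:

$$P(x)=\{(w,i):1\le i\le\lfloor Nx(w)\rfloor\}.$$

Draw a second, independent sample of size $m$, with empirical distribution $\hat q'$. Let $I_z(w)$ consist of the cells $(w,i)$ with $\lfloor Nz(w)\rfloor<i\le\lfloor Nz(w)\rfloor+\ell(w)$, where

$$\ell(w)=\big\lceil\varepsilon N\big(z(w)+\hat q'(w)+1/D\big)\big\rceil .$$

Since $D\le\varepsilon N$, we have $\sum_w\ell(w)\le4\varepsilon N\le N$. Define

$$T_{z,j}(w)=\frac{|I_z(w)\cap P(x_j)|}{\ell(w)},\qquad Q(z)=\sum_w\frac{\hat q(w)-z(w)}{\ell(w)}\,1_{I_z(w)} .$$

Then $\langle Q(z),P(x_j)\rangle=\Delta_j(z)$ and $\|Q(z)\|_1\le2$. Also $Q(z)$ has at most $N$ nonzero entries.

**Lemma 6.** *For every value of $\hat q'$, these tests satisfy (1). If $m\ge D/s$, then with probability at least $0.998$ we have $N\|Q(z)\|_2^2\le1001s/\varepsilon$ for all $z$ simultaneously.*

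*Proof.* The test is 0 where $x_j(w)\le z(w)$, and it is 1 where $x_j(w)-z(w)\ge\ell(w)/N$. So it loses at most $\sum_w\ell(w)/N\le4\varepsilon$ against $\mathrm{TV}(x_j,z)=\sum_w(x_j(w)-z(w))_+$. This is (1).

Since $(\hat q-z)^2\le\hat q^2+z^2$,

$$N\|Q(z)\|_2^2\le\frac{\chi+1}{\varepsilon},\qquad\text{where}\quad\chi=\sum_w\frac{\hat q(w)^2}{\hat q'(w)+1/D}.$$

The quantity $\chi$ does not involve $z$. We bound its mean using three facts:

- $\hat q'(w)+1/D\ge(\hat q'(w)+1/m)/s$.
- $\mathbb E\,\hat q(w)^2\le q(w)^2+q(w)/m$.
- $\mathbb E\,(\hat q'(w)+1/m)^{-1}\le\min\{m,1/q(w)\}$, because $\mathbb E\,(1+\mathrm{Bin}(m,r))^{-1}\le1/((m+1)r)$.

The two samples are independent, so $\mathbb E\chi\le s\sum_w2q(w)=2s$. By Markov's inequality, $\chi\le1000s$ with probability at least $0.998$. ∎

### 4.3 Proof of Theorem 2

Take $\beta=\varepsilon/2$, so that $R=16\varepsilon^{-2}\ln D$. Take the least $m\ge D/s$ allowed by Lemma 3, which we apply conditionally on $\hat q'$.

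Build $\lfloor R\rfloor+2$ independent copies of the index of Lemma 5 on the sets $P(x_j)$, with $\alpha=\varepsilon/20$ and $K=1001s/\varepsilon$. Amplify them so that their failure probabilities sum to at most $0.001$.

In each round, query a fresh copy with $Q(z)$ and compute the returned score exactly. The vector $Q(z)$ is independent of that copy. If the score is at least $\varepsilon/2$, update $z$. Otherwise all scores are below $\varepsilon$, so $z$ is finished. By Lemma 3 this happens within $\lfloor R\rfloor+1$ rounds.

For the final search, query the last copy with $u=P(z)/N$. This vector has $\|u\|_1\le1$ and $N\|u\|_2^2\le1$. Since $\sum_w\min\{z(w),x(w)\}=1-\mathrm{TV}(z,x)$ and $D/N\le\varepsilon$,

$$1-\mathrm{TV}(z,x)-\varepsilon\ \le\ \langle u,P(x)\rangle\ \le\ 1-\mathrm{TV}(z,x).$$

So the returned index satisfies (3). The total failure probability is below $0.004$, and Lemma 5 gives the time and space bounds. ∎

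The final search needs only $K=1$. Its exponent therefore does not depend on $s$.

## 5. Faster Search: One Product for All Queries

We now take $\beta$ much smaller than $\varepsilon$. Small updates are found by looking at random documents, and they drive almost every score below $\beta$ in magnitude. A score above $\varepsilon$ then stands out enough to be detected in a sum over a large group. Only $O(\log D)$ such detections are needed.

We use two published bounds on matrix multiplication.

- **[Cop82]** An $h\times h^{0.17}$ matrix and an $h^{0.17}\times h$ matrix can be multiplied in $h^{2+o(1)}$ operations.
- **[LR83]** For every $\xi>0$ there is an integer $k$ such that an $h\times h$ matrix and an $h\times h^k$ matrix can be multiplied in $O(h^{k+1+\xi})$ operations.

In this section, constants may depend on $\gamma$, $\varepsilon$, $b$ and $\zeta$.

### 5.1 Transformations with few cells

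Let $\tau_i=(\varepsilon/D)(1+\varepsilon)^i$ for $i=0,1,\dots$, stopping at the first value that is at least 1. The cells are the pairs $(w,i)$, and there are $E=O(D\log D)$ of them. Given $z$, let $i(w)$ be the least $i$ with $\tau_i\ge z(w)$. Define

$$P'(x)=\{(w,i):x(w)>\tau_i\},\qquad T_{z,j}(w)=1[x_j(w)>\tau_{i(w)}].$$

Let $Q'(z)$ have the entry $\hat q(w)-z(w)$ at each cell $(w,i(w))$, and 0 elsewhere. Then $\langle Q'(z),P'(x_j)\rangle=\Delta_j(z)$ and $\|Q'(z)\|_1\le2$.

We have $0\le\tau_{i(w)}-z(w)\le\varepsilon z(w)+\varepsilon/D$. So the test loses at most $2\varepsilon$ against $\mathrm{TV}(x_j,z)$, and (1) holds.

### 5.2 Proof of Theorem 1

**Parameters.** In case (a), put $a=b/8$ and $\delta=b/40$. In case (b), put $a=1-\zeta/2$ and $\delta=\zeta/2$. In both cases $Dn^\delta\le n^a$, so $E\le n^a$ for large $n$.

Let $t\ge1$ be the largest integer with $E^t\le n^a$. Since $t+1\le2t$, we have $E^t>n^{a/2}$. Put

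$$\theta=\frac{\gamma(1-a)}5,\qquad\Lambda=E^\theta,\qquad\beta=\frac{\varepsilon}{2\Lambda},\qquad g=\lfloor\Lambda^t/2\rfloor .$$

For large $n$,

$$g\ge n^{a\theta/2}/4,\qquad \max\{g,\Lambda\}\le n^{a\theta},\qquad g\beta^t\le\varepsilon^t/4. \tag{4}$$

Lemma 3 needs $m=O(\Lambda^2\log D\log n)$ samples. Since $\Lambda^2\le E^{2\gamma/5}$, this is $O(D^\gamma\log n)$.

**Preprocessing.** There are $\lfloor16\varepsilon^{-2}\ln D\rfloor+1$ rounds. For each round, independently permute the documents at random and cut them into $h=\lceil n/g\rceil$ groups of size at most $g$. For each group $G$, store

$$V_G=\sum_{j\in G}P'(x_j)^{\otimes t}\in\mathbb R^{E^t}.$$

Also build the index for the final search of Section 4.3, with $K=1$. The total time is $\tilde O(n^{1+a})$.

**One round.** Call $j$ an *outlier* if $|\Delta_j(z)|\ge\beta$. Every query that has not stopped performs three steps.

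1. Draw $\lceil5g^2\ln n\rceil$ random documents and compute their scores. If one is an outlier, make an update of size $\beta$ and repeat this step.
2. For every group $G$, compute
$$F_G=\langle Q'(z)^{\otimes t},V_G\rangle=\sum_{j\in G}\Delta_j(z)^t .$$
For the whole batch this is one matrix product. Flag the groups with $F_G\ge\varepsilon^t/2$.
3. Screen the documents in flagged groups to accuracy $\varepsilon/8$. If some estimate is at least $3\varepsilon/4$, compute that one score exactly and make an update of size $\varepsilon/2$. Otherwise stop.

A query is abandoned if it flags more than $n/g^2$ groups, or if the exact score in step 3 is below $\varepsilon/2$. So every update is legal. By Lemma 3(i), every query stops or is abandoned within the allotted rounds.

**Correctness.** Fix a query. Step 1 is executed $O(\Lambda^2\log D)\le n$ times in total. An execution that faces more than $n/g^2$ outliers misses all of them with probability at most $n^{-5}$. We may therefore assume that step 2 always starts with at most $n/g^2$ outliers. By Lemma 4, we may also assume that all screening is accurate.

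By (4), a group without outliers has $|F_G|\le\varepsilon^t/4$ and is not flagged. An estimate of at least $3\varepsilon/4$ implies a score above $\varepsilon/2$. Hence the query is never abandoned.

Suppose $z$ is not finished at step 2, and fix $j$ with $\Delta_j(z)>\varepsilon$. The grouping of this round is independent of $z$. So the group of $j$ contains another outlier with probability at most

$$\frac{g-1}{n-1}\cdot\frac n{g^2}\le\frac1g .$$

If it contains no other outlier, then $F_G>\varepsilon^t-g\beta^t\ge3\varepsilon^t/4$. The group is flagged, the estimate for $j$ exceeds $3\varepsilon/4$, and the query does not stop.

There are $O(\log D)$ rounds. So the query stops at a finished $z$ with probability $1-o(1)$. Lemma 3(ii) and the final search then answer it, with total failure probability $0.001+o(1)$.

**Time outside the products.** A score or an update costs $\tilde O(D)$. So step 1 costs each query

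$$\tilde O(\Lambda^2g^2D)\le\tilde O(n^{a+4\theta})\le\tilde O(n^{1-\theta})$$

in total. Forming $Q'(z)^{\otimes t}$ costs $\tilde O(n^a)$. Flagging and screening cost $\tilde O(n/g)=\tilde O(n^{1-a\theta/2})$.

**Time for the products.** With $B$ queries, each round multiplies an $h\times E^t$ matrix by an $E^t\times B$ matrix.

In case (a), $h\ge n^{1-a\theta}\ge n^{0.9}$. Put $h_0=\min\{h,B\}\ge n^{0.9b}$. Then $E^t\le n^{b/8}\le h_0^{0.14}$. Cut the output into $h_0\times h_0$ tiles and apply [Cop82]. The cost per query is

$$hn^{o(1)}\le n^{1-a\theta/2+o(1)}.$$

Here $a\theta/2\ge7b\gamma/640>b\gamma/100$, which gives the stated exponent for $z$.

In case (b), $E^t\le n^a\le n^{1-\theta}\le h$. Apply [LR83] with $\xi=a\theta/4$, and let $C=k$. Since $B\ge h^k$, we can process $h^k$ columns at a time. The cost per query is $O(h^{1+\xi})=O(n^{1-a\theta/4})$.

Finally, the search (3) takes time $\tilde O(n^a+n^{1-\Omega(\delta\varepsilon^2/\log(1/\varepsilon))})$. ∎

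## 6. Sparse Documents over Huge Vocabularies

As in [SL15], the relevant parameter is the maximum document length $M$.

**Theorem 7.** *Suppose every document is supported on at most $M$ words of an arbitrary vocabulary, and only the index $j$ is wanted. Then Theorems 1 and 2 hold with $D$ replaced by $D'=O(M\varepsilon^{-3}\log n)$ in their hypotheses and bounds. In Theorem 2, the sample term $D'/s$ can be reduced to $M/s$.*

*Proof.* Put $d=\lceil2M/\varepsilon\rceil$ and $L=\lceil2\varepsilon^{-2}\ln(1000n^2)\rceil$. Store independent random maps $f_1,\dots,f_L$ from the words of the collection to $\{1,\dots,d\}$. Send all other words to 1. For a distribution $p$, define

$$Hp(i,y)=p(f_i^{-1}(y))/L .$$

This is a distribution on $D'=Ld$ points. The map $H$ never increases total variation distance.

Fix two documents and let $A=\{w:x_j(w)>x_k(w)\}$, so that $|A|\le M$. Testing with the set $f_i(A)$ shows that $f_i$ reduces their distance by at most

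$$x_k\big(f_i^{-1}(f_i(A))\setminus A\big).$$

This loss lies in $[0,1]$ and has mean at most $M/d\le\varepsilon/2$. The loss under $H$ is the average over $i$. By Hoeffding's inequality, with probability at least $0.999$, no pair of documents loses more than $\varepsilon$.

Run the algorithms on the documents $Hx_j$, using $H\hat q$ and $H\hat q'$. Lemma 3 still holds, because each test pulls back to a $[0,1]$-valued function of a word. In Lemma 6, $\chi$ becomes the average of $L$ sums of the same form, each over $d$ points. So for $m\ge M/s$, that lemma holds with $3s/\varepsilon$ in place of $s$.

Let $x_*$ be nearest to $q$ in the original instance. By (2), $\mathrm{TV}(Hx_*,z)\le\mathrm{OPT}+6\varepsilon$. By (3), $\mathrm{TV}(Hx_*,Hx_j)\le2\,\mathrm{OPT}+14\varepsilon$. Undoing $H$ costs $\varepsilon$, so $\mathrm{TV}(q,x_j)\le3\,\mathrm{OPT}+15\varepsilon$. ∎

**Corollary 8 (containment join for random excerpts).** *Fix $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2]$. There are constants $C_0$ and $\eta>0$ with the following property. Given $n$ nonempty sets of size at most $M\le n^{1/11}$ and $n$ excerpts of $\lceil C_0M^\gamma\log^2n\rceil$ words each, we can assign a set to every excerpt in total time $O(n^{2-\eta})$. If an excerpt consists of independent uniform draws from one of the sets $X$, then with probability at least $0.99$ its assigned set $X'$ satisfies*

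$$|X\cap X'|\ge(1-\varepsilon)\max\{|X|,|X'|\}.$$

*Proof.* Apply Theorem 7 and Theorem 1(a), with $b=1$, to the uniform distributions on the sets. Here $\mathrm{OPT}=0$, and two such distributions are at distance $1-|X\cap X'|/\max\{|X|,|X'|\}$. ∎

## 7. Theoretical Comparisons

The table takes $\varepsilon$ and $\delta$ fixed, $s$ large and $D=n^{o(1)}$. It omits factors $n^{o(1)}$ in time and additive polylogarithmic terms in samples.

| Result | Instances | Samples | Time per query |
|---|---|---|---|
| Selection without an index [ABS24] | all | polylogarithmic | $n$ |
| [AAC+23] | $\mathrm{OPT}=0$ | $D$, up to a subpolynomial saving | $n^{1-o(1)}$ |
| Upper bound of [AAC+24] | half-uniform, $\mathrm{OPT}=0$ | $D/s$ | $n^{1-\Omega(\delta/\log s)}$ |
| List-of-points lower bound [AAC+24] | half-uniform, $\mathrm{OPT}=0$ | $D/s$ | $\ge n^{1-O(\delta/\log s)}$ |
| **Theorem 2** | all | $O(D/s)$ | $n^{1-\Omega(\delta/\log s)}$ |
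| **Theorem 1**, $n$ queries | all | $O(D^\gamma\log n)$ | $n^{1-\Omega(\gamma)}$, amortized |

**Corollary 8 needs random excerpts.** Abboud, Rubinstein and Williams [ARW17] prove the following under the Strong Exponential Time Hypothesis, which we assume for randomized algorithms. Consider $n$ sets and $n$ query sets over $d_0=n^{o(1)}$ words. For every fixed $\eta>0$, time $O(n^{2-\eta})$ does not suffice to distinguish these two cases:

- Some query is contained in some set.
- No set contains half of any query.

Replace every word by $\lceil(d_0\log^3n)^{1/(1-\gamma)}\rceil$ copies. The sets still have size $M=n^{o(1)}$, and every query now has at least $M^\gamma\log^3n$ words. So for adversarial excerpts, even of this length, finding a set that contains most of the excerpt takes total time $n^{2-o(1)}$. For random excerpts, the set returned by Corollary 8 does contain most of the excerpt when $\varepsilon$ is small, by Hoeffding's inequality and a union bound over the sets.

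## 8. Conclusions

- For batches of sampled queries, in the ranges of Theorem 1, any fixed power of the document length is enough, up to logarithmic factors, for a search exponent bounded away from 1.
- For single queries, the $1/\log s$ saving holds for arbitrary distributions, with approximation factors 3 and 2.
- Theorem 2 has the same dependence on $s$ and $\delta$ as the lower bound of [AAC+24]. Our algorithm is adaptive and lies outside that model, so this does not prove it optimal among all data structures.
- We have not obtained Theorem 1 without batching. Its constants are not optimized, it relies on fast matrix multiplication, and we report no experiments.

## References

**Hashing for sets.**

- [SL15] A. Shrivastava, P. Li. Asymmetric minwise hashing for indexing binary inner products and set containment. WWW 2015.
- [Bro97] A. Broder. On the resemblance and containment of documents. Sequences 1997.
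- [CP17] T. Christiani, R. Pagh. Set similarity search beyond MinHash. STOC 2017.
- [AK20] T. Ahle, J. Knudsen. Subsets and supermajorities: optimal hashing-based set similarity search. FOCS 2020.

**Density estimation.**

- [Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics, 1985.
- [BKM19] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT 2019.
- [BBE+21] O. Bousquet, M. Braverman, K. Efremenko, G. Kol, S. Moran. Statistically near-optimal hypothesis selection. FOCS 2021.
- [ABS24] M. Aliakbarpour, M. Bun, A. Smith. Optimal hypothesis selection in (almost) linear time. NeurIPS 2024.
- [AAC+23] A. Aamand, A. Andoni, J. Chen, P. Indyk, S. Narayanan, S. Silwal. Data structures for density estimation. ICML 2023. arXiv:2306.11312.
- [AAC+24] A. Aamand, A. Andoni, J. Chen, P. Indyk, S. Narayanan, S. Silwal, H. Xu. Statistical-computational trade-offs for density estimation. NeurIPS 2024. arXiv:2410.23087.

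**Iterative fitting and sample reuse.**

- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
- [HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- [DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NIPS 2015.
- [XSS21] Z. Xu, Z. Song, A. Shrivastava. Breaking the linear iteration cost barrier for some well-known conditional gradient methods using MaxIP data-structures. NeurIPS 2021.

**Batched inner products and their limits.**

- [Cop82] D. Coppersmith. Rapid multiplication of rectangular matrices. SIAM Journal on Computing, 1982.
- [LR83] G. Lotti, F. Romani. On the asymptotic complexity of rectangular matrix multiplication. Theoretical Computer Science, 1983.
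- [Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. Journal of the ACM, 2015.
- [KKK18] M. Karppa, P. Kaski, J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. ACM Transactions on Algorithms, 2018.
- [ARW17] A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS 2017.
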